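# Tightening the Payment Guarantees for Chance-Constrained Crowdsensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qu et al. (2016) minimize the payment for a crowdsensing task when each location must be served in a fraction α of T time slots with probability at least β. For their binary search policy, they bound the excess payment per location by a Lagrange multiplier times T−Tαβ−1+β. We work in their model: bids are fixed in advance, slots succeed independently, and bidding functions are convex, increasing and zero at zero. For 1/2<β<1, when the search is run to convergence with exact probabilities, we replace their factor by 1+z²/2, where z is the standard normal β-quantile. This factor does not depend on T, and no uniform factor below z²/2 is valid. For piecewise polynomial bidding functions, we also give an algorithm that meets the chance constraints exactly and pays at most 1+η times the optimum. On inputs of length N it takes time poly(N)·(1/η)^{O(log(1/η))}, even when β is part of the input.

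## 1. Introduction

The owner of a crowdsensing task posts a reward for each time slot and location. Larger rewards make it more likely that enough participants respond. Qu et al. (2016) ask for the cheapest rewards that satisfy either a *hard* chance constraint (all slots must succeed) or *soft* chance constraints (a prescribed fraction must succeed at each location).

The soft case is the difficult one, because its feasible region is not convex. Qu et al. replace the chance constraint by a lower bound on the expected number of successes, and tune that bound by binary search. Their Theorem 5 bounds the excess payment by

$$\sum_l\lambda_l^*\,(T-T\alpha_l\beta-1+\beta),\tag{1}$$

where the $\lambda_l^*$ are multipliers of a conservative convex program. The factor in (1) grows linearly with the task duration. This leaves open how much the search really loses, and whether another algorithm can avoid the loss.

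Our results concern their model, restated in Section 3, with $1/2<\beta<1$. Let Φ be the standard normal distribution function and $z=\Phi^{-1}(\beta)$.

- At convergence, the search loses at most $(1+z^2/2)\sum_l\lambda_l$, with multipliers $\lambda_l\le\lambda_l^*$ (Theorem 2). Stopping early adds an explicit term.
- For each fixed β, the factor cannot be lowered below $z^2/2$ (Theorem 3). The worst case is thus determined to within an additive 1.
- For piecewise polynomial bidding functions with rational data, an exactly feasible policy within a factor $1+\eta$ of the optimum can be computed in time $\mathrm{poly}(N)(1/\eta)^{O(\log(1/\eta))}$ (Theorem 4).
- For the hard constraint, an elementary argument removes the dependence of their gap factor on the numbers of slots and locations (Theorem 1).

Sections 2 and 3 give the background and the model. Sections 4 and 5 treat the hard and soft constraints. Section 6 compares the bounds numerically, and Section 7 concludes. The longer proofs are in the appendices.

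## 2. Related Work

The closest work is Qu et al. (2016), which was followed by the journal paper Qu et al. (2020). Our comparisons and theorem numbers refer to the 2016 text. Buying success probabilities for a $k$-out-of-$n$ system goes back to Derman et al. (1974), who consider identical components.

For the knapsack problem with Bernoulli sizes, De (2018) attains the optimal profit in time $\mathrm{poly}(n)(1/\xi)^{O(\log^2(1/\xi))}$, but exceeds the permitted overflow probability by an additive ξ. His algorithm combines dynamic programming with the moment matching of Daskalakis and Papadimitriou (2015). Diakonikolas et al. (2016) obtain smaller covers by Fourier analysis, and Tan and Nagarajan (2026) apply moment matching to robust testing. Our Lemma 5 follows this line and adds the classical exponential change of measure to make the error relative. The new step in Theorem 4 is the removal of the violation altogether.

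Our gap analysis passes through Chernoff exponents, which Nemirovski and Shapiro (2006) use to approximate chance constraints. We need a two-sided comparison of these exponents with true probabilities (Lemma 3). For the binomial distribution it is due to Alfers and Dinges (1984) and Zubkov and Serov (2013). We prove it for unequal success probabilities, using the saddlepoint substitution of Lugannani and Rice (1980).

## 3. Model

There are $T$ slots and $L$ locations. Slot $t$ at location $l$ needs $r_t^l\ge1$ participants. The owner chooses its success probability $\rho_t^l\in[0,1]$ in advance, and successes are independent.

The bid needed for probability ρ is $b_t^l(\rho)$. As in Definition 3 of Qu et al., $b_t^l$ is a convex, strictly increasing bijection from $[0,1]$ to an interval $[0,b_{\max}]$. In particular, $b_t^l(0)=0$. The expected payment is

$$F(\rho)=\sum_{t,l}f_t^l(\rho_t^l),\qquad f_t^l(p)=r_t^l\,p\,b_t^l(p).$$

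Each $f_t^l$ is continuous, strictly increasing and strictly convex.

## 4. Crowdsensing with a Hard Chance Constraint

Let $n=TL$ and $0<\epsilon<1$. Problem **PA1** minimizes $F$ subject to $\prod\rho_t^l\ge1-\epsilon$. Its conservative approximation **PA2** imposes $H(\rho):=\sum(1-\rho_t^l)\le\epsilon$ instead. Let $\rho^*$ and $\tilde\rho$ be their optimal solutions, and let $\tilde\lambda$ be a multiplier of PA2. Theorem 3 of Qu et al. bounds the gap by $\tilde\lambda\min\{(n-1)\epsilon,\ n(n-1)\epsilon^2/2\}$.

**Theorem 1.** *We have*

$$0\le F(\tilde\rho)-F(\rho^*)\le\tilde\lambda\big[n(1-(1-\epsilon)^{1/n})-\epsilon\big]\le\tilde\lambda\big[-\ln(1-\epsilon)-\epsilon\big].$$

*The last factor is the smallest one valid for all $n$.*

*Proof.* The union bound makes $\tilde\rho$ feasible for PA1. As in Qu et al., duality gives $F(\tilde\rho)\le F(\rho^*)+\tilde\lambda[H(\rho^*)-\epsilon]$. By the AM–GM inequality,

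$$H(\rho^*)\le n(1-(1-\epsilon)^{1/n})\le-\ln(1-\epsilon).$$

For sharpness, take every $f_t^l(p)=p^2$. The two solutions have all coordinates equal to $1-\epsilon/n$ and $(1-\epsilon)^{1/n}$, respectively. As $n\to\infty$, we have $\tilde\lambda\to2$ and the gap tends to $2[-\ln(1-\epsilon)-\epsilon]$. ∎

## 5. Crowdsensing with Soft Chance Constraints

### 5.1 Problem Statement

The soft problem separates over locations, so we fix one and drop $l$. Put $k=\lceil T\alpha\rceil\in\{1,\dots,T\}$ and $\delta=1-\beta\in(0,1/2)$. For $p\in[0,1]^T$, let $S_p$ count the successes, and call $R(p)=\Pr\{S_p\le k-1\}$ the *risk*. The original problem and its convex substitute are

$$\textbf{PB1:}\quad\min F(p)\ \text{ subject to }\ R(p)\le\delta,$$

$$\textbf{PB2:}\quad\min F(p)\ \text{ subject to }\ \textstyle\sum_tp_t\ge\gamma.$$

Let $F^*$ be the value of PB1. For $0<\gamma<T$, PB2 has a unique solution $y(\gamma)$, whose coordinates sum to γ. Let $\lambda(\gamma)>0$ be the left derivative of the convex value function of PB2. This is its smallest multiplier, and $y_t(\gamma)$ minimizes $f_t(p)-\lambda(\gamma)p$ on $[0,1]$. Hence $y(\gamma)$ is coordinatewise nondecreasing in γ. Since its coordinates sum to γ, it is also continuous.

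There is therefore a least $\gamma^0$ for which $y(\gamma^0)$ is feasible for PB1, and $R(y(\gamma^0))=\delta$. The binary search looks for this value. The union bound gives $\gamma^0\le T-1+\beta$. The multiplier $\lambda^*$ in (1) belongs to $\gamma=T-1+\beta$, so $\lambda(\gamma^0)\le\lambda^*$.

### 5.2 Properties of the Payment and the Risk

The first lemma uses the fact that $f_t$ is convex even as a function of $p^2$.

**Lemma 1.** *Let $y=y(\gamma)$ and $\lambda=\lambda(\gamma)$. Then all $y_t>0$, and every $x\in[0,1]^T$ satisfies*

$$F(y)-F(x)\le\lambda\sum_t\frac{y_t^2-x_t^2}{2y_t}.$$

*Proof.* Since $f_t'(0+)=0<\lambda$, we have $y_t>0$. The right derivative of $f_t$ with respect to $p^2$ is $\frac{r_t}2[b_t(p)/p+b_t'(p+)]$. It is nondecreasing because $b_t$ is convex and $b_t(0)=0$. Thus $f_t(p)-\lambda p^2/(2y_t)$ is convex in $p^2$.

At $p=y_t$ this function has the same one-sided derivatives in $p$ as $f_t(p)-\lambda p$. It is therefore minimized at $y_t$. Summing over $t$ gives the claim. ∎

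The next lemma compares each term of this bound with Chernoff exponents. Write

$$h(p,s)=-\ln(1-p+pe^{-s}).$$

**Lemma 2.** *Let $0<u<1$ and $s=\ln(1+u)/(1-u)$. For all $x\in[0,1]$ and $y\in(0,1]$,*

$$u\,\frac{y^2-x^2}{2y}\le h\big(y,(1-u)s\big)-(1-u)h(x,s).$$

*Proof.* See Appendix A. ∎

For an integer $a$, define

$$I_p(a)=\sup_{s\in\mathbb R}\{sa-\ln\mathbb Ee^{sS_p}\},\qquad w_p(a)=\operatorname{sgn}(a-\mathbb ES_p)\sqrt{2I_p(a)},$$

with infinite values allowed.

**Lemma 3.** *For every $p\in[0,1]^T$ and every integer $a$,*

$$\Pr\{S_p<a\}\le\Phi(w_p(a))\le\Pr\{S_p\le a\}.$$

*Proof.* See Appendix B. ∎

### 5.3 Performance Gap Analysis

**Theorem 2.** *In the model of Section 3, let $1/2<\beta<1$ and $z=\Phi^{-1}(\beta)$. For every $\gamma\in[\gamma^0,T)$,*

$$0\le F(y(\gamma))-F^*\le\lambda(\gamma)\Big(1+\frac{z^2}2+\gamma-\gamma^0\Big).$$

*In particular, using $\gamma_l^0$ at every location gives a total gap of at most*

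$$\Big(1+\frac{z^2}2\Big)\sum_l\lambda_l(\gamma_l^0)\le\Big(1+\frac{z^2}2\Big)\sum_l\lambda_l^*.$$

*Proof.* Let $y=y(\gamma^0)$, and let $x$ be optimal for PB1. By Lemma 3,

$$\Phi(w_x(k-1))\le R(x)\le\Phi(-z)=R(y)\le\Phi(w_y(k)).$$

For any $p$ and $a$, we have $\sup_{s\ge0}\{\sum_th(p_t,s)-sa\}=\frac12\min\{w_p(a),0\}^2$. Consequently

$$\sum_th(y_t,s)\le sk+z^2/2\quad\text{for all }s\ge0,$$

and there are $s_j>0$ such that, as $j\to\infty$,

$$\sum_th(x_t,s_j)\ge s_j(k-1)+z^2/2-o(1).$$

Since $z>0$ and $h(p,s)\le s$, the $s_j$ are bounded away from zero. The map $u\mapsto\ln(1+u)/(1-u)$ is an increasing bijection from $(0,1)$ to $(0,\infty)$. So the corresponding $u_j$ are also bounded away from zero. Summing Lemma 2 over $t$ gives

$$\begin{aligned}u_j\sum_t\frac{y_t^2-x_t^2}{2y_t}&\le(1-u_j)s_jk+\frac{z^2}2-(1-u_j)\Big[s_j(k-1)+\frac{z^2}2\Big]+o(1)\\&=\ln(1+u_j)+u_j\frac{z^2}2+o(1).\end{aligned}$$

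Divide by $u_j$ and use $\ln(1+u_j)\le u_j$. Lemma 1 then yields $F(y)-F^*\le\lambda(\gamma^0)(1+z^2/2)$.

Finally, convexity of the value function gives $\lambda(\gamma^0)\le\lambda(\gamma)$ and $F(y(\gamma))-F(y)\le\lambda(\gamma)(\gamma-\gamma^0)$. ∎

The risk can be computed exactly by convolution in $O(T^2)$ arithmetic operations. With exact risks, $j$ bisection steps give $\gamma-\gamma^0\le T2^{-j}$. The Monte Carlo version in Qu et al. deliberately overshoots β. Its overshoot enters through $\gamma-\gamma^0$, which need not be bounded independently of $T$.

**Theorem 3.** *Fix $1/2<\beta<1$ and $c<z^2/2$. There is an instance with one location and linear bidding functions for which $F(y(\gamma^0))-F^*>c\,\lambda(\gamma^0)$.*

*Proof.* We use the Edgeworth expansion for sums of independent indicators (Mikhailov 1993, Volkova 1996). If $S_p$ has mean μ, variance $\sigma^2\ge1$ and third cumulant $\kappa_3$, then, with an absolute implied constant,

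$$R(p)=\Phi(v)+\frac{\kappa_3}{6\sigma^3}(1-v^2)\Phi'(v)+O(\sigma^{-2}),\qquad v=\frac{k-\frac12-\mu}\sigma.\tag{2}$$

For large $n$, take $T=2n^2$ and $k=n^2+n-\lfloor n^{3/4}\rfloor$. Let $y$ have $n^2$ coordinates equal to $1/n$ and $n^2$ coordinates equal to $1-m/n^2$. By Chebyshev's inequality, $R(y)\to0$ for $m=n^{3/4}/2$ and $R(y)\to1$ for $m=2n^{3/4}$. Choose $m$ between these values so that $R(y)=\delta$.

Set $r_t=1$ and $b_t(p)=p/(2y_t)$. The solution of PB2 with multiplier λ has coordinates $\min\{\lambda y_t,1\}$. Hence $y=y(\gamma^0)$ and $\lambda(\gamma^0)=1$.

Fix $d$ with $c+z^2/2<d<z^2$. Form $x$ by lowering each coordinate in the first group by $z\sqrt n/n^2$ and raising each in the second by $(z\sqrt n-d)/n^2$. The mean falls by $d$, and the variance falls by $2z\sqrt n+O(1)$.

For both vectors, $\sigma^2$ and $\kappa_3$ equal $n(1+o(1))$. Thus $\sigma_y-\sigma_x\to z$, and (2) gives $v_y\to-z$. It follows that

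$$v_x-v_y=\frac{d+v_y(\sigma_y-\sigma_x)}{\sigma_x}=\frac{d-z^2+o(1)}{\sqrt n}.$$

The middle terms of (2) for $x$ and $y$ differ by $o(n^{-1/2})$. So $R(x)<R(y)=\delta$ for large $n$. Moreover,

$$F(y)-F(x)=\sum_t(y_t-x_t)-\sum_t\frac{(y_t-x_t)^2}{2y_t}=d-\frac{z^2}2-o(1),$$

which exceeds $c$ for large $n$. ∎

### 5.4 An Approximation Scheme for PB1

The binary search has no constant approximation ratio when β varies. With $f_t(p)=p^2$, $k=1$ and $\beta=1-2^{-T}$, it pays $T/4$, whereas securing a single slot costs 1. The next theorem removes this loss.

Assume that the bidding functions are piecewise polynomial, with all coefficients listed, and that all data are rational. Let $N$ be the input length, including β.

**Theorem 4.** *Under these assumptions, for $1/2<\beta<1$ and rational $0<\eta\le1/2$, a deterministic algorithm finds a feasible solution of PB1 with payment at most $(1+\eta)F^*$, in time $\mathrm{poly}(N)(1/\eta)^{O(\log(1/\eta))}$.*

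The algorithm first finds a nearly feasible policy. It then repairs that policy by maximizing a weighted number of successes. The weights are the sensitivities

$$g_t(p)=-\partial R/\partial p_t=\Pr\{\text{exactly }k-1\text{ slots other than }t\text{ succeed}\}.$$

**Lemma 4.** *Suppose $p\le p'$ coordinatewise, $R(p)\le2/3$ and $R(p')>0$. With $K=R(p)/R(p')$, we have $K^{-2}g(p)\le g(p')\le K^2g(p)$.*

*Proof.* See Appendix C. ∎

A *menu* for a slot is a finite list of rational probabilities, each with a nonnegative rational *charge*. A *menu vector* selects one entry per slot, and its charge is the sum of the selected charges.

**Lemma 5.** *Given menus of total length $N'$ and a rational $0<\xi\le1/2$, one can compute a list of menu vectors in time $\mathrm{poly}(N')(1/\xi)^{O(\log(1/\xi))}$ with the following property. For every menu vector $x$, the list contains a vector $y$ of no larger charge with $R(y)\le(1+\xi)R(x)$.*

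*Proof.* See Appendix D. ∎

Decreasing η by at most a factor of two, we may assume that $1/\eta$ is an integer. Put $\tau=\eta/3$, $\kappa=\tau/24$ and $\xi=\tau\kappa/4$. A feasible $p$ has $\sum_tp_t\ge1/2$, so

$$0<B_0:=\min_tf_t(1/(2T))\le F^*\le F(\mathbf 1).$$

**Algorithm 1.** Perform the following steps for each $B=B_0,2B_0,4B_0,\dots$ up to $2F(\mathbf 1)$.

1. Put $\nu=\tau B/(4T)$. For each $t$ and $0\le j\le\lceil2B/\nu\rceil$, find by bisection a rational $p_{tj}$ with $j\nu\le f_t(p_{tj})\le(j+1)\nu$. If $f_t(1)\le(j+1)\nu$, take $p_{tj}=1$ instead. Give this entry the charge $(j+1)\nu$.
2. Compute the list of Lemma 5 for these menus.
3. For each $y$ in the list and each multiple of ν up to $2B$, find a menu vector $q$ that maximizes $g(y)\cdot q$ within that charge, if there is one.

Return the cheapest vector of risk at most δ among all those found in Steps 2 and 3.

*Proof of Theorem 4.* There are $\mathrm{poly}(N)$ values of $B$. Each $f_t$ has Lipschitz constant at most $2^{\mathrm{poly}(N)}$, so Step 1 takes time $\mathrm{poly}(N,1/\eta)$. Each problem in Step 3 is a multiple-choice knapsack problem with integer capacity $O(T/\eta)$, which dynamic programming solves exactly. With Lemma 5, this gives the running time.

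For correctness, consider $B\in[F^*,2F^*]$. Every $p$ with $F(p)\le2B$ lies below a menu vector of charge at most $F(p)+2T\nu\le F(p)+\tau F^*$: choose $j=\lceil f_t(p_t)/\nu\rceil$ in slot $t$. Call a menu vector *affordable* if its charge is at most $(1+\eta)F^*$. Payments never exceed charges, so it suffices to show that an affordable feasible vector is found.

Let $x$ be optimal. Continuity and strict monotonicity of $F$ give $R(x)=\delta$. For any $q$ with $F(q)\le2F^*$, let $q^+$ be the coordinatewise maximum of $x$ and $q$, and put

$$x[q]=x+\tau(q^+-x).$$

Convexity and $F(q^+)\le F^*+F(q)$ give $F(x[q])\le(1+2\tau)F^*$. Thus $x[q]$ lies below an affordable vector. Let $y$ be an affordable list member of least risk. Then

$$R(y)\le(1+\xi)R(x[q])\quad\text{for all such }q.\tag{3}$$

If $R(y)\le\delta$, we are done. Assume from now on that $R(y)>\delta$.

*First, $R(q^+)>e^{-\kappa}\delta$ for all such $q$.* Otherwise the risk along $x+s(q^+-x)$ first equals $e^{-\kappa}\delta$ at some $s_0\le1$. By (3), it falls by less than $\xi\delta$ on $[0,\tau]$, so $s_0>\tau$. By Lemma 4, its rate of decrease on $[0,s_0]$ stays within a factor $e^{2\kappa}$ of the initial rate. Hence

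$$(1-e^{-\kappa})\delta\le e^{4\kappa}\xi\delta/\tau=e^{4\kappa}\kappa\delta/4.$$

This is false for $0<\kappa\le1/10$.

*Second, $g$ is nearly constant where we need it.* Suppose $p\le q^+$ and $R(p)\le e^\kappa\delta$. By Lemma 4, $g(p)$ is within a factor $e^{4\kappa}$ of $g(q^+)$, which is within a factor $e^{2\kappa}$ of $g(x)$. This applies in particular to $p=q=y$, because (3) gives $R(y)\le e^\kappa\delta$. Therefore every such $g(p)$ is within a factor $e^{12\kappa}$ of $g(y)$.

*Finally, Step 3 succeeds.* It finds an affordable $q$ that maximizes $g(y)\cdot q$ over all affordable vectors. Thus $g(y)\cdot q\ge g(y)\cdot x[q]$, that is,

$$g(y)\cdot(q^+-q)\le(1-\tau)\,g(y)\cdot(q^+-x).$$

If $R(q)>\delta$, the segment from $q^+$ to $q$ contains a point $p$ with $\delta<R(p)\le e^\kappa\delta$. Integrating $g$ from $p$ to $q^+$, and from $x$ to $q^+$, gives

$$R(p)-R(q^+)\le e^{12\kappa}g(y)\cdot(q^+-q)\le e^{24\kappa}(1-\tau)\big(\delta-R(q^+)\big)\le\delta-R(q^+).$$

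This contradicts $R(p)>\delta$. Hence $q$ is feasible. ∎

Running the algorithm at each location gives the same ratio for the total payment.

## 6. Comparison of the Bounds

The table evaluates the factor in front of the multiplier for $\alpha=0.75$. Its entries are rounded values of the proved bounds, not simulation results.

| β | Bound (1), T=70 | Bound (1), T=700 | Theorem 2 at $\gamma^0$, any T | Worst-case lower bound |
|---|---|---|---|---|
| 0.91 | 22.1 | 222.2 | 1.90 | 0.90 |
| 0.95 | 20.1 | 201.2 | 2.35 | 1.35 |
| 0.99 | 18.0 | 180.2 | 3.71 | 2.71 |

The last column is the bound of Theorem 3, whose worst case ranges over all $T$ and α. When $T(1-\alpha\beta)$ is small, (1) can still be the smaller upper bound, and one may take the minimum of the two.

For the hard constraint with $TL=420$ and $\epsilon=0.02$, the factor falls from $8.38$ to about $2.03\times10^{-4}$.

## 7. Conclusions

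For $1/2<\beta<1$, the worst-case loss of the converged binary search lies between $z^2/2$ and $1+z^2/2$ times its multiplier. For piecewise polynomial bids, the relative loss can be made arbitrarily small without relaxing the chance constraint, in time quasi-polynomial in $1/\eta$. We have not determined the exact constant within that unit interval, and we have not considered bids that adapt to earlier outcomes.

## Appendix A. Proof of Lemma 2

By continuity we may assume $x>0$. Put $c=1-e^{-s}$ and

$$G(x)=(1-u)h(x,s)=-(1-u)\ln(1-cx),$$

$$M(x)=\min_{0<y\le1}\Big\{-\ln\Big(1-\frac{uy}{1+u}\Big)-\frac{uy}2+\frac{ux^2}{2y}\Big\}.$$

We must prove $M\ge G$. The expression in braces is convex in $y$. With $\varrho=y/x$, its derivative vanishes exactly when

$$y=1-\frac1u\cdot\frac{\varrho^2-1}{\varrho^2+1},\qquad x=\frac y\varrho.$$

As ϱ increases from 1 to $\varrho_0=\sqrt{(1+u)/(1-u)}$, both $x$ and $y$ decrease from 1 to 0. Hence $M(0+)=G(0)=0$, $M(1)=G(1)=\ln(1+u)$, and $M'(x)=u/\varrho$.

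On $[1,\varrho_0]$, the functions $y$ and $1/\varrho$ are nonnegative, decreasing and convex. So is their product $x$, and therefore the inverse function $\varrho(x)$ is convex. The sign of $M'-G'$ is thus the sign of the concave function

$$\frac1{G'(x)}-\frac1{M'(x)}=\frac{1-cx}{(1-u)c}-\frac{\varrho(x)}u.$$

If this function is positive at 0, then $M-G$ first increases and then decreases. Since $M-G$ vanishes at both ends, it is then nonnegative.

Positivity at 0 means $c<v:=u/\sqrt{1-u^2}$. This is clear if $v\ge1$. For $v<1$ we need

$$s<-\ln(1-v)=\operatorname{artanh}v-\tfrac12\ln(1-v^2).$$

We have $s=\sum_{j\ge1}a_ju^j$ with $a_j=\sum_{i\le j}(-1)^{i-1}/i$. Here $a_1=1$, $a_2=1/2$, $a_j\le5/6$ for odd $j\ge3$, and $a_j<3/4$ for even $j$. For the even terms,

$$-\tfrac12\ln(1-v^2)\ge\frac{v^2}2+\frac{v^4}4\ge\frac{u^2}2+\frac34\cdot\frac{u^4}{1-u^2}>\sum_{j\text{ even}}a_ju^j.$$

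For the odd terms,

$$\frac d{du}\operatorname{artanh}v=\frac1{(1-2u^2)\sqrt{1-u^2}}\ge\frac{1+u^2/2}{1-2u^2}=1+\frac52\sum_{i\ge0}2^iu^{2i+2}.$$

Integrating and using $\frac52\cdot\frac{2^i}{2i+3}\ge\frac56$ gives $\operatorname{artanh}v\ge\sum_{j\text{ odd}}a_ju^j$. Adding the two bounds completes the proof. ∎

## Appendix B. Proof of Lemma 3

Remove the deterministic summands and shift $a$ accordingly. This leaves a sum $S$ of $n$ indicators with $0<p_t<1$. Exchanging successes and failures if necessary, assume $a\ge\mathbb ES$. With $I=I_p(a)$ and $w=\sqrt{2I}$, the claim is

$$\Pr\{S>a\}\le1-\Phi(w)\le\Pr\{S\ge a\}.$$

It is trivial for $a>n$. For $a=n$ it follows from $1-\Phi(w)\le e^{-I}=\Pr\{S=n\}$. The case $a=\mathbb ES<n$ follows from the remaining case by lowering the $p_t$ slightly and taking a limit. So assume $\mathbb ES<a<n$.

**The contour.** On the strip $|\operatorname{Im}s|<\pi$, define

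$$\Lambda(s)=\sum_t\operatorname{Log}(1-p_t+p_te^s)-as.$$

On the real line Λ is strictly convex, with minimum $-I$ at some $s_0>0$. For $0<\varphi<\pi$ we have $\operatorname{Im}\Lambda'(\sigma+i\varphi)>0$, since each map $\zeta\mapsto p_t\zeta/(1-p_t+p_t\zeta)$ preserves the upper half-plane.

Thus $\operatorname{Im}\Lambda(\sigma+i\varphi)$ increases strictly in σ, from $-a\varphi$ to $(n-a)\varphi$, and has a unique zero $\sigma(\varphi)$. These limits are uniform in φ, so $\sigma(\varphi)$ stays bounded as $\varphi\to\pi$. The implicit function theorem, applied to $\operatorname{Im}\Lambda/\varphi$, shows that σ is smooth on $[0,\pi)$ with $\sigma(0)=s_0$. Along this curve Λ is real, and

$$\frac{d\Lambda}{d\varphi}=-\frac{|\Lambda'|^2}{\operatorname{Im}\Lambda'}<0.$$

In particular, $\Lambda+I$ takes no value in $[0,\infty)$ on the open upper half-strip.

**An inequality between angles.** The only zero of $\Lambda+I$ in the strip is the double zero at $s_0$. Hence $W=w+\sqrt{2(\Lambda+I)}$ has an analytic branch that increases on the real line. It vanishes at $s=0$. On the upper half-strip, $\operatorname{Im}W$ never vanishes and is positive near $s_0$, so it is positive throughout.

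As a function of $\zeta=e^s$, $W$ therefore preserves the upper half-plane and is real and analytic on $(0,\infty)$. The Nevanlinna representation of such functions (Donoghue 1974) is

$$W(\zeta)=c_0+c_1\zeta+\int_{(-\infty,0]}\Big(\frac1{r-\zeta}-\frac r{1+r^2}\Big)\,dm(r),$$

with $c_0$ real, $c_1\ge0$ and $m$ a nonnegative measure. Since $W(1)=0$,

$$\frac{W(\zeta)}{\zeta-1}=c_1+\int_{(-\infty,0]}\frac{dm(r)}{(\zeta-r)(1-r)}.$$

For $\arg\zeta=\varphi\in(0,\pi)$, the right side has argument in $[-\varphi,0]$. Writing $A=\arg(\zeta-1)\in(\varphi,\pi)$, we obtain

$$A-\varphi\le\arg W\le A.\tag{4}$$

**The three probabilities.** Put $E=e^\Lambda=\zeta^{-a}\,\mathbb E\zeta^S$. For a contour winding once around 0 and 1,

$$\Pr\{S\ge a\}=\frac1{2\pi i}\oint\frac{E\,d\zeta}{\zeta-1},\qquad\Pr\{S>a\}=\frac1{2\pi i}\oint\frac{E\,d\zeta}{\zeta(\zeta-1)}.$$

Use the curve $\zeta=e^{\sigma(\varphi)+i\varphi}$ for $0\le\varphi\le\varphi_1$, its conjugate, and a circular arc across the negative axis. The contribution of the arc vanishes as $\varphi_1\to\pi$. The two probabilities therefore equal $\frac1\pi\int E\,dA$ and $\frac1\pi\int E\,d(A-\varphi)$ along the upper curve.

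On that curve, $E$ decreases from $e^{-I}$ to some $E_\infty\ge0$, while $A$ starts at 0 and tends to π. Integration by parts gives

$$\Pr\{S\ge a\}=E_\infty+\frac1\pi\int_{E_\infty}^{e^{-I}}A\,dE,\qquad\Pr\{S>a\}=\frac1\pi\int_{E_\infty}^{e^{-I}}(A-\varphi)\,dE.$$

Polar coordinates for the planar Gaussian give Craig's (1991) formula

$$1-\Phi(w)=\frac1\pi\int_0^{\pi/2}e^{-w^2/(2\cos^2\psi)}\,d\psi=\frac1\pi\int_0^{e^{-I}}\psi(E)\,dE,$$

where $\psi(E)\in[0,\pi/2)$ solves $E=e^{-w^2/(2\cos^2\psi)}$. On the curve, $W=w+iv$ with $v\ge0$ and $E=e^{-(w^2+v^2)/2}$, so $\psi(E)=\arg W$. The claim now follows from (4) on $(E_\infty,e^{-I})$ and from $0\le\psi\le\pi$ on $(0,E_\infty)$. ∎

## Appendix C. Proof of Lemma 4

Fix slots $t\ne j$, and let $Z$ count the successes in the other slots. Put $a=\Pr\{Z=k-1\}$, $b=\Pr\{Z=k-2\}$ and $\bar p_i=1-p_i$. Then

$$g_t=\bar p_ja+p_jb,\qquad g_j=\bar p_ta+p_tb,\qquad\partial g_t/\partial p_j=b-a.$$

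The distribution of $Z$ is log-concave with no internal zeros. If $a>b$, comparison with a geometric series gives $\Pr\{Z\le k-3\}\le b^2/(a-b)$. Therefore

$$\begin{aligned}(a-b)R&\le b^2+(a-b)\big[b(1-p_tp_j)+a\bar p_t\bar p_j\big]\\&=\big[b+\bar p_j(a-b)\big]\big[b+\bar p_t(a-b)\big]=g_tg_j.\end{aligned}$$

If $b>a$, exchanging successes and failures gives $(b-a)(1-R)\le g_tg_j$.

When $0<R\le2/3$ we have $1-R\ge R/2$, so in all cases $|\partial g_t/\partial p_j|\le2g_tg_j/R$. Also $\partial g_t/\partial p_t=0$. Along the segment from $p$ to $p'$, it follows that $|dg_t|\le2g_t\,|d\ln R|$. Grönwall's inequality, applied in both directions, proves the lemma. ∎

## Appendix D. Proof of Lemma 5

A vector has zero risk exactly when at least $k$ coordinates equal 1. Put a least-charge vector of this kind in the list, if one exists; a dynamic program finds it. It remains to cover each menu vector $x$ with $R(x)>0$.

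**Change of measure.** For $0<\theta\le1$, let $\tilde S_p$ be a sum of independent indicators with parameters $\pi_t=\theta p_t/(1-p_t+\theta p_t)$. Then $R(p)=\theta^{1-k}Z(p)Q(p)$, where

$$Z(p)=\prod_t(1-p_t+\theta p_t),\qquad Q(p)=\sum_{j\le k-1}\theta^{k-1-j}\Pr\{\tilde S_p=j\}.$$

Let Δ be the least positive value of $1-p$ in the menus. We try $\theta=(1+1/(20T^2))^{-i}$ for $i=0,1,\dots$, until $\theta\le\Delta/(20T^2)$. There are polynomially many such values. Consecutive values change $\mathbb E\tilde S_x$ by at most $1/(20T)$. At the last one, $\mathbb E\tilde S_x\le k-1+1/(20T)$, because $x$ has at most $k-1$ coordinates equal to 1.

Fix the largest tried θ satisfying this last inequality. Put $v_t=\min\{\pi_t,1-\pi_t\}$ and $V=\max\{1,\lceil\sum_tv_t(x)\rceil\}$. The algorithm tries every $V\le T$. Note that $\operatorname{Var}\tilde S_x\le V$. We claim that

$$Q(x)\ge1/(10V).\tag{5}$$

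If $\mathbb E\tilde S_x<k-1$, then $\theta=1$, and Cantelli's inequality gives $Q(x)\ge1/(1+V)$.

Otherwise, lower the $\pi_t$ by a total of at most $1/(20T)$ to make the mean $k-1$. The variance is then at most $2V$. An integer mean of a sum of independent indicators is a mode (Darroch 1964). By Chebyshev's inequality, the $4V+1$ integers nearest the mean carry mass at least $3/4$, so the mode has mass at least $3/(20V)$. Restoring the parameters loses at most $1/(20T)\le1/(20V)$. This proves (5).

**The dynamic program.** Choose a large absolute integer $C$, and then a large constant $V_0$. Put $u=(\xi/V)^C$, and distinguish two cases.

- If $V\le V_0/\xi$, put $D=\lceil\log_2(1/u)\rceil$ and $d=1$.
- If $V>V_0/\xi$, put $D=8C$ and $d=V^{-1/4}$.

In both cases $(d/2)^D\le u$, and $uV(2D+6)\le\sqrt u$ when $C$ is large.

Call a menu entry *high* if its $\pi$ exceeds $1/2$, and *low* otherwise. Its *signature* consists of the following nonnegative integers:

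- the indicator that it is high;
- $\lfloor\log_{1+\xi/(4T)}(1/(1-p+\theta p))\rfloor$;
- $\lfloor Tv/u\rfloor$, and $\lfloor v^j/u^2\rfloor$ for $2\le j\le D$, recorded in separate coordinates for high and low entries.

Process the slots in order, keeping a least-charge partial vector for each sum of signatures. Discard a sum if a first-power coordinate exceeds $TV/u$ or a higher-power coordinate exceeds $V/u^2$. No partial sum of $x$ is discarded. Add all final vectors to the list.

The number of states is at most $\mathrm{poly}(N',1/\xi)\,(1+V/u^2)^{2D}$. The last factor is $(1/\xi)^{O(\log(1/\xi))}$ in the first case and $T^{O(1)}$ in the second. This proves the running time.

The list contains a vector $y$ with the same signature sum as $x$ and no larger charge. Clearly $Z(y)\le e^{\xi/4}Z(x)$. It remains to compare $Q(y)$ with $Q(x)$.

**Equal signatures give close distributions.** Within either class, the sums of $v_t$ for $x$ and $y$ differ by at most $u$. So for both vectors the total $\sum_tv_t$ lies in $[V-2,2V]$. For $j\ge2$, rounding $v^j$ loses at most $\min\{u^2,v^2\}\le uv$. Hence, within each class, the first $D$ power sums differ by at most $2uV$.

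For one class, let $P_x(\zeta)=\prod(1+v_t(x)(\zeta-1))$, and define $P_y$ likewise. Both have modulus at most 1 on the disc $\mathcal D=\{|\zeta+1|\le2\}$, because each factor equals $(1-2v_t)+v_t(\zeta+1)$. For $\zeta\in\mathcal D$ with $|\zeta-1|\le d$, expansion of the logarithms gives

$$|P_x-P_y|\le|\log P_x-\log P_y|\le2uVD+6V(d/2)^D\le\sqrt u.\tag{6}$$

The first inequality holds because both logarithms have nonpositive real part.

Let $m$ be the common number of high entries. On the unit circle, the generating function of $\tilde S_x$ is $\zeta^mP_x^{\rm low}(\zeta)P_x^{\rm high}(\bar\zeta)$, and similarly for $y$. Inequality (6) handles the arc $|\zeta-1|\le d$. We treat the rest of the circle by cases.

In the first case, (6) holds on the disc $|\zeta-\frac12|\le\frac12$, and the remaining arc is a fixed compact subset of the interior of $\mathcal D$. Map $\mathcal D$ conformally to the unit disc, sending $1/2$ to 0. Hadamard's three-circles theorem then gives $|P_x-P_y|\le2u^c$ on that arc. Here $c\in(0,1/2]$ is absolute and does not depend on $C$.

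In the second case, on the remaining arc,

$$|1+v(\zeta-1)|^2=1-v(1-v)|\zeta-1|^2\le1-vd^2/2.$$

Both generating functions there have modulus at most $e^{-(V-2)/(4\sqrt V)}\le V^{-2C}\le u$, provided $V_0$ is large.

In either case the generating functions differ by at most $4u^c$ on the whole circle, and therefore so do their coefficients. Also $\mathbb E|\tilde S_y-m|\le2V$. Apply the coefficient bound within distance $u^{-c/2}$ of $m$, and Markov's inequality beyond that distance. For large $C$ this yields

$$Q(y)-Q(x)\le14Vu^{c/2}\le\xi/(40V).$$

By (5), $R(y)\le e^{\xi/4}(1+\xi/4)R(x)\le(1+\xi)R(x)$. ∎

## References

Alfers, D., H. Dinges. 1984. A normal approximation for beta and gamma tail probabilities. *Z. Wahrsch. Verw. Gebiete* 65.

Craig, J. W. 1991. A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. *Proc. IEEE MILCOM*.

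Darroch, J. N. 1964. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* 35.

Daskalakis, C., C. Papadimitriou. 2015. Sparse covers for sums of indicators. *Probab. Theory Related Fields* 162. arXiv:1306.1265.

De, A. 2018. Boolean function analysis meets stochastic optimization: An approximation scheme for stochastic knapsack. *Proc. SODA*. arXiv:1712.00918.

Derman, C., G. J. Lieberman, S. M. Ross. 1974. Optimal allocations in the construction of k-out-of-n reliability systems. *Management Sci.* 21(3).

Diakonikolas, I., D. M. Kane, A. Stewart. 2016. Optimal learning via the Fourier transform for sums of independent integer random variables. *Proc. COLT*. arXiv:1505.00662.

Donoghue, W. F. 1974. *Monotone Matrix Functions and Analytic Continuation*. Springer.

Lugannani, R., S. Rice. 1980. Saddle point approximation for the distribution of the sum of independent random variables. *Adv. Appl. Probab.* 12.

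Mikhailov, V. G. 1993. On a refinement of the central limit theorem for sums of independent random indicators. *Theory Probab. Appl.* 38.

Nemirovski, A., A. Shapiro. 2006. Convex approximations of chance constrained programs. *SIAM J. Optim.* 17.

Qu, Y., S. Tang, C. Dong, P. Li, S. Guo, C. Tian. 2016. Providing probabilistic robustness guarantee for crowdsensing. arXiv:1601.07341.

Qu, Y., S. Tang, C. Dong, P. Li, S. Guo, H. Dai, F. Wu. 2020. Posted pricing for chance constrained robust crowdsensing. *IEEE Trans. Mobile Comput.* 19.

Tan, R., V. Nagarajan. 2026. Distributionally robust k-of-n sequential testing. arXiv:2603.23705.

Volkova, A. Yu. 1996. A refinement of the central limit theorem for sums of independent random indicators. *Theory Probab. Appl.* 40.

Zubkov, A. M., A. A. Serov. 2013. A complete proof of universal inequalities for the distribution function of the binomial law. *Theory Probab. Appl.* 57.
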